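# Last-iterate global convergence of noisy mSGD on gated analytic networks: the critical step-size exponent is 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Under suitable assumptions, momentum-based stochastic gradient descent (mSGD) approaches stationary points even when its step sizes are not square summable. We ask how slowly they must decay for the last iterate to find a *global* minimum. Our model is a sum of $m$ real-analytic units of arbitrary architecture, each with periodic inner parameters and a squared gate. It is trained on $N$ outputs with a convex analytic loss and weight decay on the gates. Suppose that $m\ge N+1$, that the gradient is perturbed by isotropic Gaussian noise of fixed variance, and that the iterates stay bounded, which is automatic for Lipschitz losses. For step sizes $\epsilon_n\propto n^{-\gamma}$ with $0<\gamma\le 2/5$, we prove that the objective converges almost surely, from every initialization, to its infimum over all widths. For every $\gamma>2/5$, there is a model of this class on which this fails with positive probability at every width. The threshold does not depend on dimension, depth or momentum, although the constants depend on the model. We also obtain the sharp condition when the noise variance grows polynomially, and allow mini-batch noise when it grows fast enough. For a small constant step size $\epsilon$, any fixed accuracy is reached with high probability in $O(\epsilon^{-5/2})$ iterations, and this exponent is optimal over the class.

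## 1 Introduction

Training a neural network means minimizing a non-convex loss $g(\theta)$ from noisy estimates $G_n$ of $\nabla g(\theta_n)$. The basic method is SGD [1]. Adding momentum [2] with coefficient $\alpha\in[0,1)$ gives mSGD,
$$v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad \theta_{n+1}=\theta_n-v_n. \tag{1}$$
Classical last-iterate results require $\sum\epsilon_n^2<\infty$. Jin, He, Chen, Cheng and Gupta [3] study (1) under the weaker condition
$$\sum\epsilon_n=\infty,\qquad \sum\epsilon_n^{2+\eta_0}<\infty\quad\text{for some }0\le\eta_0<1/2, \tag{2}$$
and argue that larger steps help in the early stage of training. Related relaxations for SGD appear in [4, 5]. These results do not guarantee that the limit is a global minimum.

A second line of work shows that wide networks have no spurious valleys: from any point, some path of non-increasing loss leads to a global minimum [6, 7, 8]. Such paths may cross plateaus of local minima, so their existence is not a convergence guarantee. Global convergence is known in mean-field limits [9, 10], with a number of units exponential in their dimension [11], and for algorithms that explicitly create and delete units [12, 13].

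A third line uses injected noise. Simulated annealing finds global minima of general functions, but needs logarithmic cooling [14, 15], as do the guarantees for its mean-field version [16]. See [17] for singular landscapes. Even without energy barriers, the general spectral gap bound of [15] is a power of the temperature whose exponent grows linearly with the number of parameters.

## 2 Problem of interest and contributions

We ask which polynomial schedules make (1) globally convergent at a fixed finite width. The model is
$$g(\theta)=F(f)+\lambda\sum_{j=1}^m t_j^2,\qquad f=\sum_{j=1}^m t_j^2\,\varphi(\vartheta_j,\psi)\in\mathbb R^N. \tag{3}$$
Here $t_j\in\mathbb R$ is the gate of unit $j$, and $\vartheta_j$ lies in the torus $\mathbb T^D$ and collects its inner parameters. The optional parameter $\psi\in\mathbb T^{D'}$ is shared by all units. The vector $\varphi$ lists the outputs of one unit on the training set. Squared gates are used as in [11], but we take ordinary Euclidean gradients. We write $d$ for the total number of parameters.

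Let $V(\psi)$ be the infimum of (3) over all widths, gates and inner parameters, and put
$$g^*=\sup_\psi V(\psi).$$
Without shared parameters, $g^*$ is the global infimum over all widths.

For analytic $\varphi$, convex analytic $F$ and isotropic Gaussian perturbations, our contributions are as follows.

1) With $m\ge N+1$, fixed noise variance and $\epsilon_n\propto n^{-\gamma}$, $0<\gamma\le2/5$, almost every bounded trajectory satisfies $\limsup g(\theta_n)\le g^*$. No genericity, strict saddle or initialization assumption is needed. A two-parameter version covers mini-batches when the Gaussian noise dominates them.

2) For every $\gamma>2/5$ this fails for some model, at every width. Thus the power schedules that are globally convergent for the whole class begin exactly where the range (2) ends.

3) Under a constant step size $\epsilon$, the worst-case exponent of the time to reach a fixed accuracy is $5/2$.

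To our knowledge, this is the first global convergence theorem for (1) at width $N+1$ with a polynomial schedule whose exponent is independent of the architecture of the units.

**Paper outline.** Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Complete proofs are in the Appendix.

## 3 Main results

### 3.1 Global convergence under decaying step size

**Assumption 3.1.** *In (3), $\lambda>0$, $\varphi$ is real analytic, and $F:\mathbb R^N\to[0,\infty)$ is convex and real analytic.*

**Assumption 3.2.** *The gradient estimate is $G_n=\nabla g(\theta_n)+\chi_n+\sigma_n\zeta_n$, with deterministic $\sigma_n>0$. Given the past $\mathcal F_n$, the sampling noise $\chi_n$ has mean zero and is bounded by a fixed locally bounded function of $\theta_n$. The vector $\zeta_n$ is standard Gaussian in $\mathbb R^d$ and independent of $(\mathcal F_n,\chi_n)$.*

The strength of the Gaussian noise is measured by the temperature
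$$T_n=\frac{\epsilon_n\sigma_n^2}{2(1-\alpha)}.$$

**Assumption 3.3.** *$\epsilon_n=\epsilon_1n^{-\gamma}$ and $T_n=T_1n^{-\beta}$ with $0<\beta\le\gamma$. Either $\chi_n\equiv0$ or $\gamma\ge7\beta/2$.*

The case $\beta=\gamma$ is that of a fixed variance $\sigma^2$, which may be arbitrarily small. The case $\gamma\ge7\beta/2$ is an annealed momentum version of stochastic gradient Langevin dynamics [19], and it allows any batch size.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, let $m\ge N+1$, and suppose that*
$$\gamma+\tfrac32\beta\le1. \tag{4}$$
*For any $\theta_1$ and $v_0$, almost surely on the event that the gates stay bounded,*
$$\limsup_{n\to\infty}g(\theta_n)\le g^*.$$
*Without shared parameters, this means $g(\theta_n)\to g^*$. The gates stay bounded almost surely if $\nabla F$ is bounded and the gate part of $\chi_n$ is at most $C(1+|t|)$, where $t$ is the current gate vector.*

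For example, $\gamma=0.7$ and $\beta=0.2$ are admissible with single-sample gradients.

**Proof Sketch of Theorem 3.1.**

Step 1: Since $m>N$, the squared gates can move along a line, without changing $f$, until one of them vanishes. This move comes from the landscape literature [6, 8]. We observe that the Gibbs density on such a line is log-convex. It therefore increases towards an endpoint, so closing a gate meets no entropic barrier in any dimension.

Step 2: A unit whose gate is of size $\sqrt T$ moves freely, and can find a position where it lowers the loss. This passage has width $\sqrt T$ in a single coordinate, so it costs at most a factor $T^{-1/2}$ (Lemma A.3).

Step 3: Resolution of singularities shows that this cost is paid only in thin bands around finitely many loss values (Lemma A.4).

Step 4: We transfer these inequalities to the discrete, cooling, non-reversible chain (1) (Lemma A.5). Diffusing a unit distance takes $(\epsilon T)^{-1}$ iterations, so crossing a band takes at most $(\epsilon T^{3/2})^{-1}$. Condition (4) says that this is $O(n)$.

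Bounding hitting times by a functional inequality restricted to a region is in the spirit of [18]. Our use of resolution of singularities follows singular learning theory [21].

Condition (4) cannot be weakened.

**Theorem 3.2.** *Let $0<\beta\le\gamma$ and $\gamma+\frac32\beta>1$. There is a model satisfying Assumption 3.1, with $N=D=1$, bounded $F'$ and no shared parameters, that has the following property. Under Assumptions 3.2–3.3 with $\chi_n\equiv0$, for every $m\ge1$ and all $\alpha,\epsilon_1,T_1,\theta_1,v_0$,*
$$\mathbb P\big(\liminf_{n\to\infty}g(\theta_n)\ge g^*+\tfrac13\big)>0.$$

Taking $\beta=\gamma$ gives the threshold in the title.

**Corollary 3.1.** *Let $G_n=\nabla g(\theta_n)+\sigma\zeta_n$ with $\sigma>0$, and let $\epsilon_n=\epsilon_1n^{-\gamma}$ with $\gamma>0$. Consider all models satisfying Assumption 3.1 with bounded $\nabla F$, no shared parameters and $m\ge N+1$. Then $g(\theta_n)\to g^*$ almost surely for all of them if and only if $\gamma\le2/5$.*

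Power schedules satisfy (2) exactly when $2/5<\gamma\le1$. This does not contradict [3], which concerns stationarity, and the exponent $5/2$ arises there for a different reason.

### 3.2 Global convergence under constant step size

**Theorem 3.3.** *Let $G_n=\nabla g(\theta_n)+\sigma\zeta_n$ with fixed $\sigma>0$, and let $\epsilon_n\equiv\epsilon$ and $v_0=0$.*

1. *Let Assumption 3.1 hold with $m\ge N+1$, and fix $\theta_1$ and $\delta>0$. There is $\kappa'>0$ such that, for every $B\ge3$ and all sufficiently small $\epsilon$, with probability at least $1-\epsilon^B$,*
$$g(\theta_n)\le g^*+\delta\qquad\text{for all }\ \epsilon^{-5/2+\kappa'}\le n\le\epsilon^{-B}.$$
2. *For every $\kappa'>0$ there is a model as in Theorem 3.2, and for each $m$ an initial point, such that with probability tending to one as $\epsilon\to0$, we have $g(\theta_n)\ge g^*+1/4$ for all $n\le\epsilon^{-5/2+\kappa'}$.*

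Part 1 needs no boundedness assumption, so it applies directly to the square loss.

## 4 Examples

**Parallel deep networks.** Let a unit be any network built from affine maps and analytic layers, such as tanh, GELU or softmax attention. Write its weights as $R\sin\vartheta$, which confines them to $[-R,R]$. Then $N$ is the number of samples times the output dimension. For the logistic or cross-entropy loss, Theorem 3.1 gives almost sure global convergence with $N+1$ gated branches of any depth.

**Sparse deconvolution.** If $\varphi$ lists $N$ real Fourier features, (3) is the particle form of the nonnegative Beurling lasso [11]. Theorem 3.3 applies with $N+1$ particles and no separation assumption.

**A shared backbone.** Suppose that, for every $\psi$, the convex hull of $\varphi(\mathbb T^D,\psi)$ contains the ball of radius $\rho$ about zero. Then $g^*\le\inf_z\{F(z)+\lambda|z|/\rho\}$, which tends to $\inf F$ as $\lambda\to0$.

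## 5 Conclusion

For gated analytic networks of width at least $N+1$, slowly decaying steps and isotropic Gaussian noise give global convergence of bounded mSGD trajectories. The exact condition over the class is $\gamma+\frac32\beta\le1$. Only the exponent is dimension free: we give no polynomial bound on the constants. The results do not cover ReLU units, unbounded inner weights or mini-batch noise alone.

# Appendix

## A Useful lemmas

Assumptions 3.1 and 3.2 are in force. Sublevel sets of $g$ are compact, since $g\ge\lambda|t|^2$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on the current step size or temperature, or on test functions. The temperature $T$ is always sufficiently small, and $o(\cdot)$ refers to $T\to0$.

Test functions $\phi$ are $C^1$. Unless stated otherwise, $\|\cdot\|$ is the norm of $L^2(\pi)$, where $d\pi=e^{-g/T}d\theta$. Put
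$$J(\vartheta)=\lambda+\nabla F(f)\cdot\varphi(\vartheta,\psi),\qquad J_j=J(\vartheta_j),\qquad\text{so that}\quad\partial_{t_j}g=2t_jJ_j,$$
and
$$s_n^2=\frac{\epsilon_n^2\sigma_n^2}{1-\alpha^2}=\frac{2\epsilon_nT_n}{1+\alpha},\qquad\Lambda_n=\log(1/T_n).$$
If $\epsilon_n\le CT_n$, then $c\epsilon_n\le s_n\le CT_n$. If moreover $\theta_n$ is in a fixed compact set, then
$$|v_n|\le\alpha|v_{n-1}|+Cs_n(1+|\zeta_n|). \tag{5}$$
We also use the standard auxiliary sequence [23]
$$z_n=\theta_n-\tfrac{\alpha}{1-\alpha}v_{n-1},\qquad z_{n+1}=z_n-h_nG_n,\qquad h_n=\tfrac{\epsilon_n}{1-\alpha}.$$

Lemma A.1 is from the literature. The others are proved below.

**Lemma A.1** ([20]; [21, Theorem 2.3]). *Let $G$ be nonconstant and real analytic near $\theta_0\in\mathbb R^d$, with $G(\theta_0)=0$. There are a neighborhood $U$ of $\theta_0$, an analytic $d$-manifold $\tilde U$ and a proper analytic map $\mathsf p:\tilde U\to U$ that is an isomorphism over $U\setminus G^{-1}(0)$. Every point above $G^{-1}(0)$ is the origin of a chart in which $G\circ\mathsf p=\pm\prod x_i^{a_i}$ and $\det D\mathsf p=u(x)\prod x_i^{b_i}$, with $u$ analytic and nonvanishing.*

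**Lemma A.2.** *For $\phi$ supported in a fixed compact set,*
$$\int\phi^2|\nabla g|^2d\pi\le CT\|\phi\|^2+4T^2\|\nabla\phi\|^2.$$

**Lemma A.3.** *Let $m\ge N+1$ and let $K\subset\{g>g^*\}$ be compact. There is $\kappa\in(0,1/8]$ such that every $\phi$ supported in $K$ satisfies*
$$\|\phi\|^2\le CT^{-1/2+2\kappa}\|\nabla\phi\|^2.$$

**Lemma A.4.** *Let $m\ge N+1$, $\delta>0$ and $\bar g>g^*+\delta$. There are $\kappa\in(0,1/8]$, $\bar\ell\in(0,\delta/4]$ and a finite set $\mathcal C\subset\mathbb R$ with the following property. For $a\in[g^*+\delta,\bar g]$ put*
$$\ell=\min\Big\{\bar\ell,\ \tfrac14\max\{\operatorname{dist}(a,\mathcal C),T^{1-\kappa}\}\Big\},\qquad\Gamma=\frac{\ell}{T}\,T^{1/2-\kappa}.$$
*Then $\|\nabla\phi\|^2\ge c\Gamma\|\phi\|^2$ for every $\phi$ supported in $\{|g-a|\le2\ell\}$, uniformly in $a$. The norms may be taken at any temperature in $[T/2,2T]$.*

**Lemma A.5.** *In the setting of Lemma A.4, fix $C_0\ge1$. Put $\epsilon=\epsilon_n$, $T=T_n$ and $L=\lceil\epsilon^{-1}T^{-3/2+\kappa/2}\rceil$. Suppose that:*

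1. *$T^{C_0}\le\epsilon\le C_0T$;*
2. *$|\epsilon_{k+1}/\epsilon_k-1|+|T_{k+1}/T_k-1|\le C_0\epsilon T^{3/2}$ for $n\le k\le n+L$;*
3. *either $\chi_k\equiv0$ or $\epsilon\le C_0T^{7/2}$.*

*If $a=g(\theta_n)\in[g^*+\delta,\bar g]$ and $|v_{n-1}|\le s_n\Lambda_n$, then with conditional probability at least $1-e^{-c\Lambda_n^2}$, the loss first leaves $[a-\ell,a+\ell]$ at the lower end, and does so within $L$ steps.*

**Lemma A.6.** *Under Assumption 3.3, if $\nabla F$ is bounded and the gate part of $\chi_n$ is at most $C(1+|t|)$, then the gates stay bounded almost surely.*

**Lemma A.7.** *Fix $C_0$, $m\ge1$ and an integer $p\ge3$. Let $N=D=1$, $\lambda=1/2$ and $\chi_n\equiv0$, with no shared parameters, and let*
$$F(z)=\log(1+e^{1-z}),\qquad\varphi=1-u,\qquad u(\vartheta)=(1-\cos\vartheta)^{2p+1}\cos\vartheta.$$
*There are a bounded open set $\mathcal U$ on which $g\ge g^*+1/3$, and a bounded function $\Psi\ge0$, with the following properties. The function $\Psi$ vanishes on a nonempty open subset of $\mathcal U$ and is bounded below by a positive constant outside $\mathcal U$. Whenever $T_n$ is small, $\epsilon_n\le C_0T_n$, $z_n\in\mathcal U$ and $|v_{n-1}|\le s_n\Lambda_n$,*
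$$\mathbb E[\Psi(z_{n+1})-\Psi(z_n)\mid\mathcal F_n]\le C\epsilon_nT_n^{\frac32-\frac3{2p+2}}. \tag{6}$$

### A.1 Proof of Lemma A.2

Integration by parts gives
$$\int\phi^2|\nabla g|^2d\pi=T\int(\phi^2\Delta g+2\phi\nabla\phi\cdot\nabla g)\,d\pi.$$
The right side is at most $CT\|\phi\|^2+\frac12\int\phi^2|\nabla g|^2d\pi+2T^2\|\nabla\phi\|^2$. ∎

### A.2 Proof of Lemma A.3

Let $|t|\le R$ and $g\ge g^*+\delta_0$ on $K$, with $\delta_0>0$. By Lemma A.2, for a large constant $K_0$, the set $\mathcal G=K\cap\{|\nabla g|^2\le K_0T\}$ satisfies
$$\|\phi\|^2\le2\int_{\mathcal G}\phi^2d\pi+C\|\nabla\phi\|^2. \tag{7}$$

**Step 1: closing a gate.** Put $W_j=\min\{T^{-1/2},1/|J_j|\}$. We claim that
$$\int_{\mathcal G}\phi^2d\pi\le C\|\nabla\phi\|^2+C\sum_j\int_{\{t_j^2\le T\}}W_j\phi^2d\pi. \tag{8}$$

Fix all inner parameters, $\psi$ and the signs of the gates, and use the coordinates $\mu_k=t_k^2$. Since $m>N$, there is $e\ne0$ with $\sum_ke_k\varphi(\vartheta_k,\psi)=0$. On each line parallel to $e$, the output $f$ and all the $J_k$ are constant, and $g$ is affine. Hence the density
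$$\varrho=e^{-g/T}\prod_k(2\sqrt{\mu_k})^{-1}$$
is log-convex on the line.

A line that meets the open orthant does so in a half-line or a bounded interval. In the second case $\varrho$ tends to infinity at both ends, and we cut the interval where $\varrho$ is smallest. Changing the sign of $e$ if necessary, write each piece as
$$\mu(\tau)=\mu(0)+\tau e,\qquad0<\tau<\tau_1\le\infty,$$
where $\mu_j(0)=0$ and $e_j>0$ for some $j$. The density $\varrho$ is nonincreasing on the piece, and
$$\sqrt{\tau'}\varrho(\tau')\le2\sqrt\tau\varrho(\tau)\qquad(\tau\le\tau'<\tau_1). \tag{9}$$
On a half-line, both facts follow from $e_k\ge0$ for all $k$. On a bounded piece, $\log(\sqrt\tau\varrho)$ is convex and has derivative $1/(2\tau_1)$ at $\tau_1$, so it can increase by at most $1/2$.

Consider a piece that meets $\mathcal G$. Let $x$ be the supremum of the $\tau$ at which it does, and put $y=\min\{x,T/e_j\}$. We have $\mu_j(x)\le R^2$ and $4\mu_j(x)J_j^2\le K_0T$. Also $W_j\ge c$, because $J_j$ is bounded on $K$. So (9) gives
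$$1+\frac{\int_y^x\varrho}{\int_0^y\varrho}\le C\sqrt{x/y}\le CW_j. \tag{10}$$

Along the line, $|\partial_\tau\phi|\le\varsigma|\nabla\phi|$, where $\varsigma=\sum_k|e_k|/(2\sqrt{\mu_k})$. Each $|t_k|$ is monotone, so the integral of $\varsigma$ over the part where $|t|\le R$ is at most $mR$. On that part,
$$\varsigma(\tau)\int_\tau^x\varrho\le C\varrho(\tau)\qquad(\tau<x). \tag{11}$$
We check this for each term of $\varsigma$.

- If $e_k<0$, use $\int_\tau^x\varrho\le(x-\tau)\varrho(\tau)$ and $|e_k|(x-\tau)\le\mu_k(\tau)\le R^2$.
- If $e_k>0$, use $e_k/\sqrt{\mu_k}\le\sqrt{e_k/\tau}$, the bound $\int_\tau^x\varrho\le4\sqrt{\tau x}\,\varrho(\tau)$ from (9), and $e_kx\le R^2$.

Since $\nabla\phi$ vanishes where $|t|>R$, Cauchy–Schwarz gives, for $\tau'<y<\tau<x$,
$$\phi(\tau)^2\le2\phi(\tau')^2+2mR\int_0^\tau\varsigma|\nabla\phi|^2.$$
Average over $\tau'$ and integrate over $\tau$, both with weight $\varrho$. By (10) and (11),
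$$\int_0^x\phi^2\varrho\le CW_j\int_0^y\phi^2\varrho+C\int_0^x|\nabla\phi|^2\varrho.$$
On $(0,y)$ we have $t_j^2\le T$. The constants do not depend on the line or on the frozen variables, so integration proves (8).

**Step 2: an optimality test.** Compare $\theta$ with any network of loss $g'$ that has the same $\psi$, squared gates $\mu_k'$ and inner parameters $\vartheta_k'$. Convexity of $F$ gives
$$g'\ge g-\sum_kt_k^2J_k+\sum_k\mu_k'J(\vartheta_k').$$
In computing $V(\psi)$ we may assume $g'\le F(0)$, and hence $\sum\mu_k'\le F(0)/\lambda$. Therefore
$$g-g^*\le\tfrac12\,t\cdot\nabla_tg+\frac{F(0)}{\lambda}\max_\vartheta(-J(\vartheta))_+. \tag{12}$$

**Step 3: reopening the gate elsewhere.** Fix $j$, and freeze all variables except $(t_j,\vartheta_j)$. We may assume that the slab $\{t_j^2\le T\}\times\mathbb T^D$ meets $K$. Let $g^0$ and $J^0(\cdot)$ be the values of $g$ and $J(\cdot)$ at $t_j=0$. On the slab, $g$, $J$ and $t\cdot\nabla_tg$ are within $CT$ of their values at $t_j=0$. By (12), one of two cases holds, for a constant $b>0$.

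*Case 1: $|\nabla g|\ge c$ on the slab.* By Lemma A.2, all such slabs together contribute at most $CT^{1/2}\|\phi\|^2+C\|\nabla\phi\|^2$ to (8).

*Case 2: $\min J^0\le-2b$.* The functions $J^0$ of this kind lie in a compact family, indexed by $(f,\psi)$, of analytic functions that are not identically zero. Near each point of the torus and each member of the family, some directional derivative of some order $l\ge0$ is therefore bounded away from zero.

We use the one-dimensional sublevel estimate [25]: if $|u^{(l)}|\ge c$ on an interval and $l\ge1$, then $|\{|u|\le\eta\}|\le C\eta^{1/l}$. With Fubini and a finite cover, it gives $\kappa_1>0$ such that, uniformly in the family,
$$\operatorname{vol}\{|J^0|\le\eta\}\le C\eta^{\kappa_1}.$$

On the slab, $W_j\le T^{-1/4}+T^{-1/2}\mathbf 1\{|J^0(\vartheta_j)|\le2T^{1/4}\}$. Apply Hölder's inequality and the embedding $H^1(\mathbb T^D)\subset L^q$ for some $q>2$. Then apply the Poincaré inequality on $\mathbb T^D$, noting that $\mathcal B=\{J^0\le-b\}$ has volume at least $c$. For some $\kappa\in(0,1/8]$ we obtain
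$$\int_{\mathbb T^D}W_j\phi^2d\vartheta_j\le CT^{-1/2+2\kappa}\Big(\int_{\mathbb T^D}|\nabla\phi|^2d\vartheta_j+\int_{\mathcal B}\phi^2d\vartheta_j\Big). \tag{13}$$

There is a constant $\bar t>0$ such that $g\le g^0-bt_j^2/2$ when $\vartheta_j\in\mathcal B$ and $|t_j|\le\bar t$. For $|t_j|\le\sqrt T$ and $t'\in[\bar t/2,\bar t]$,
$$\phi(t_j)^2\le2\phi(t')^2+C\int_{-\bar t}^{\bar t}|\nabla\phi|^2dt_j.$$
Averaging over $t'$ gives, for $\vartheta_j\in\mathcal B$,
$$e^{-g^0/T}\int_{t_j^2\le T}\phi^2dt_j\le C\int\big(e^{-c/T}\phi^2+|\nabla\phi|^2\big)e^{-g/T}dt_j. \tag{14}$$

On the slab, $e^{-g/T}$ is comparable to $e^{-g^0/T}$. Combining (7), (8), Case 1, (13) and (14) yields
$$\|\phi\|^2\le CT^{-1/2+2\kappa}\|\nabla\phi\|^2+o(1)\|\phi\|^2,$$
and the last term is absorbed on the left. ∎

### A.3 Proof of Lemma A.4

Fix a level $a_0$ and put $G=g-a_0$. We first construct $\eta>0$ and a smooth vector field $\xi$ on $\{0<|G|<2\eta\}$ with
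$$\xi\cdot\nabla G=G,\qquad|\xi|+|\operatorname{div}\xi|\le C.$$

In a chart of Lemma A.1, choose $i$ with $a_i>0$ and take the field $a_i^{-1}x_i\partial_i$. It maps $G\circ\mathsf p$ to itself. Its divergence for the pulled-back volume is $a_i^{-1}(1+b_i+x_i\partial_iu/u)$, which is locally bounded. Glue finitely many such fields by a partition of unity around the compact fiber $\mathsf p^{-1}(\theta_0)$, and push the result forward. By properness, this gives the required field near $\theta_0$, off the level set. A second partition of unity, around the compact set $\{G=0\}$, gives $\xi$.

If $\phi$ is supported in $\{\ell\le|G|\le\eta\}$, integration by parts gives
$$\frac\ell T\|\phi\|^2\le\int\operatorname{sgn}(G)\big(\phi^2\operatorname{div}\xi+2\phi\,\xi\cdot\nabla\phi\big)d\pi\le C\|\phi\|^2+C\|\phi\|\|\nabla\phi\|.$$
When $\ell/T$ is large, it follows that
$$\|\nabla\phi\|^2\ge c(\ell/T)^2\|\phi\|^2. \tag{15}$$

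Cover $[g^*+\delta,\bar g]$ by finitely many intervals $(a_0-\eta/2,a_0+\eta/2)$. Let $\mathcal C$ be the set of their centers, and let $4\bar\ell$ be the minimum of $\delta$ and these $\eta$. Take $\kappa$ from Lemma A.3 for $K=\{g^*+\delta/2\le g\le\bar g+\delta\}$. Note that $\ell/T\ge T^{-\kappa}/4$.

If $\operatorname{dist}(a,\mathcal C)\le T^{1-\kappa}$, then $\Gamma\le T^{1/2-2\kappa}$ and Lemma A.3 applies. Otherwise $\operatorname{dist}(a,\mathcal C)\ge4\ell$, and (15) applies for an interval containing $a$. Changing the temperature by a factor of at most 2 affects only the constants. ∎

### A.4 Proof of Lemma A.5

Write $s=s_n$, $\Lambda=\Lambda_n$ and $r=s^2\Gamma$. Then $c\epsilon T^{3/2-2\kappa}\le r=o(1)$. By condition 2, $\epsilon_k/\epsilon$ and $T_k/T$ are $1+o(1)$ throughout the $L$ steps. We assume $\chi_k\equiv0$ until Step 5.

**Step 1: an almost invariant measure.** Let the state at time $k$ be $(\theta,w)=(\theta_k,v_{k-1})$. As in guided Monte Carlo [22], one iteration is a partial refreshment followed by a volume-preserving involution:
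$$w\mapsto-\alpha w-\epsilon_k\nabla g(\theta)-\epsilon_k\sigma_k\zeta_k,\qquad\mathsf S(\theta,w)=(\theta+w,-w).$$
Define
$$\Pi_k(\theta,w)=\exp\Big(-\frac{|w|^2}{2s_k^2}-\frac{g(\theta)-a+\frac12w\cdot\nabla g(\theta)}{T_k}\Big).$$
Given $\theta$, this is proportional to a Gaussian density with mean $-\epsilon_k\nabla g/(1+\alpha)$ and covariance $s_k^2I$. The refreshment is the stationary autoregression for this Gaussian, with coefficient $-\alpha$. Its operator $\mathsf R$ is therefore self-adjoint in $L^2(\Pi_k)$, fixes functions of $\theta$, and has norm at most $\alpha$ on their orthogonal complement.

Since $s\le CT$, three comparisons hold up to constant factors on fixed compact sets:

- The $\theta$-marginal of $\Pi_k$ is comparable to $d\pi_k=s^de^{-(g-a)/T_k}d\theta$.
- For $|w|\le2s$, $\Pi_k$ is comparable to $e^{-(g-a)/T_k}$.
- The weight $e^{-(g-a)/T_k}$ is comparable at points within distance $2s$.

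Put $\omega=\Pi_k/(\Pi_{k+1}\circ\mathsf S)$. The quantity $T_k\log(\Pi_k/(\Pi_k\circ\mathsf S))$ is the error of the trapezoidal rule,
$$g(\theta+w)-g(\theta)-\tfrac12w\cdot\big(\nabla g(\theta)+\nabla g(\theta+w)\big)=-\tfrac1{12}D^3g(\theta)[w,w,w]+O(|w|^4).$$
Now restrict to $\{|g-a|\le2\ell,\ |w|\le s\Lambda\}$. By condition 2, replacing $\Pi_k\circ\mathsf S$ by $\Pi_{k+1}\circ\mathsf S$ changes the logarithm by at most $C\epsilon T^{3/2}(\Lambda^2+\ell/T)=o(r)$. Let $Q=-D^3g(\theta)[w,w,w]/(12T_k)$, so that $|Q|\le q:=C(s\Lambda)^3/T$. Both $q^2$ and $(s\Lambda)^4/T$ are $o(r)$. Hence, on this set,
$$\omega=1+Q+o(r). \tag{16}$$

**Step 2: an energy inequality.** Kill the chain as soon as $|g-a|>\ell$ or $|w|>s\Lambda$. For $k\ge n+2$, the surviving state has a density $\phi_k\Pi_k$. Write $\phi_k=A_k+\phi_k^\perp$, where $A_k(\theta)$ is the conditional mean under $\Pi_k$. Let $\mathcal A$ be the set of refreshed states that survive the move. Then
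$$\phi_{k+1}\circ\mathsf S=\mathbf 1_{\mathcal A}\,\omega\,\mathsf R\phi_k.$$
Put
$$H_k=\int\phi_k^2\,d\Pi_k,\qquad P_k=\int(\phi_k^\perp)^2d\Pi_k,\qquad K_k=\int_{\mathcal A^c}(\mathsf R\phi_k)^2d\Pi_k.$$
We have $H_{k+1}=\int_{\mathcal A}\omega(\mathsf R\phi_k)^2d\Pi_k$. With $\bar Q=Q\mathbf 1\{|w|\le s\Lambda\}$, (16) gives
$$H_{k+1}\le(1+o(r))H_k-(1-\alpha^2)P_k-\tfrac12K_k+\int\bar Q\,(A_k+\mathsf R\phi_k^\perp)^2d\Pi_k.$$

The function $\bar Q$ is odd in $w$. The conditional law of $w$ is within total variation $C\epsilon|\nabla g|/s$ of a centered Gaussian. So the conditional mean of $\bar Q$ is at most $Cq\epsilon|\nabla g|/s\le C\Lambda^3\epsilon^2|\nabla g|$. The terms that involve $\phi_k^\perp$ contribute at most $2q\sqrt{H_kP_k}+qP_k$. With $c_0=(1-\alpha^2)/4$, we conclude that
$$H_{k+1}\le(1+o(r))H_k-2c_0(P_k+K_k)+C\Lambda^3\epsilon^2\int A_k^2|\nabla g|\,d\pi_k. \tag{17}$$

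**Step 3: contraction.** Define
$$\mathcal D_k=\iint_{|w|\le s}|A_k(\theta)-A_k(\theta+w)|^2e^{-(g(\theta)-a)/T_k}\,dw\,d\theta.$$
We have the identity
$$A_k(\theta)-A_{k+1}(\theta+w)=-\mathsf R\phi_k^\perp+\mathbf 1_{\mathcal A^c}\mathsf R\phi_k+\mathbf 1_{\mathcal A}(1-\omega)\mathsf R\phi_k+\phi_{k+1}^\perp\circ\mathsf S.$$
Square it and integrate against $\Pi_k$ over $|w|\le2s$. To bound $\mathcal D_k$ by the result, compare both $A_k(\theta)$ and $A_k(\theta+w)$ with $A_{k+1}(\theta+w')$, and average over $|w'|\le s$. This gives
$$\mathcal D_k\le C(P_k+K_k+P_{k+1})+o(r)H_k. \tag{18}$$

Let $\tilde A$ be the convolution of $A_k$ with a smooth mollifier of radius $s$. It is supported in $\{|g-a|\le2\ell\}$. The mollifier has integral one and its gradient has integral zero. So Cauchy–Schwarz gives, in $L^2(\pi_k)$,
$$\|A_k-\tilde A\|^2+s^2\|\nabla\tilde A\|^2\le C\mathcal D_k.$$
Applying Lemmas A.4 and A.2 to $\tilde A$ yields
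$$rH_k\le C(\mathcal D_k+P_k),\qquad\int A_k^2|\nabla g|^2d\pi_k\le CTH_k+C(T/s)^2\mathcal D_k. \tag{19}$$

Since $|\nabla g|\le\sqrt T+|\nabla g|^2/\sqrt T$, the last term of (17) is at most
$$C\Lambda^3\epsilon^2\sqrt T\,H_k+C\Lambda^3\epsilon\sqrt T\,\mathcal D_k=o(r)H_k+o(1)\mathcal D_k.$$
Put $\mathcal L_k=H_k-c_0P_k\in[H_k/2,H_k]$. By (17)–(19),
$$\mathcal L_{k+1}\le\mathcal L_k-c(P_k+K_k+P_{k+1})+o(r)H_k\le(1-cr)\mathcal L_k. \tag{20}$$

**Step 4: exit from the band.** At time $n+2$, the density is at most $Cs^{-2d}$. On its support $|g-a|\le CT\Lambda$ and $1/\Pi_{n+2}\le e^{C\Lambda^2}$. By condition 1, $H_{n+2}\le e^{C\Lambda^2}$. By Cauchy–Schwarz, the probability of being alive at time $k$ with $\theta_k$ in a subset $E$ of the band is at most $C(H_k\pi_k(E))^{1/2}$.

The conclusion can fail in three ways.

- *The chain survives all $L$ steps.* Since $rL\ge cT^{-\kappa/2}\ell/T$, (20) bounds the probability by $\exp(C\Lambda^2+C\ell/T-crL)\le e^{-cT^{-\kappa}}$.
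- *It is killed because $|w|>s\Lambda$.* By (5), some $|\zeta_k|$ is then at least $c\Lambda$. This has probability at most $CLe^{-c\Lambda^2}$.
- *It exits upward with $|w|\le s\Lambda$.* Such a step changes $g$ by at most $CT\Lambda<\ell/2$, so the chain was previously alive with $g\ge a+\ell/2$. This has probability at most $L\exp(C\Lambda^2-c\ell/T)$.

As $L\le e^{C\Lambda}$, the total is at most $e^{-c\Lambda^2}$.

**Step 5: sampling noise.** Stop the path when it leaves the band or reaches time $n+L$. Given the previous iterates, each step is a Gaussian shifted by a bounded random vector of mean zero. Its likelihood ratio with respect to the unshifted step has second moment
$$\mathbb E\exp(\chi\cdot\chi'/\sigma_k^2)\le\exp(C\sigma_k^{-4}),$$
where $\chi,\chi'$ are conditionally independent copies of the sampling noise. This is the usual Gaussian mixture identity [24] followed by Hoeffding's lemma.

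The likelihood ratio of the stopped path thus has second moment at most $\exp(CL\epsilon^2/T^2)\le\exp(C\epsilon T^{-7/2})$, which is bounded by condition 3. Cauchy–Schwarz transfers the bound of Step 4. ∎

### A.5 Proof of Lemma A.6

Let $x_n=(z,v)$ be the gate part of $(z_n,v_{n-1})$, and let $\bar x=\mathbb E[x_{n+1}\mid\mathcal F_n]$. We have $|\nabla_tg|\le C|t|$. Convexity gives $t\cdot\nabla_tg\ge2\lambda|t|^2-2F(0)$. Hence, for large $n$ and a constant $R$,
$$\begin{aligned}|\bar x|^2&\le|x_n|^2-(1-\alpha^2)|v|^2-c\epsilon_n|z|^2+C\epsilon_n\big(|v||x_n|+\epsilon_n|x_n|^2+1\big)\\&\le(1-c\epsilon_n)|x_n|^2+c\epsilon_nR^2.\end{aligned}$$
Put $y(x)=(|x|-R)_+$ and $y_n=y(x_n)$. Then $y(\bar x)\le(1-c\epsilon_n/2)y_n$.

For $p\ge3$, the Hessian of $y^p$ is at most $Cy^{p-2}$, and the conditional $L^p$ norm of $x_{n+1}-\bar x$ is at most $C(\epsilon_ny_n+s_n)$. Taylor's formula and Young's inequality give, for large $n$,
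$$\begin{aligned}\mathbb E[y_{n+1}^p\mid\mathcal F_n]&\le(1-c\epsilon_n)y_n^p+Cy_n^{p-2}(\epsilon_ny_n+s_n)^2+C(\epsilon_ny_n+s_n)^p\\&\le y_n^p+C\epsilon_nT_n^{p/2}.\end{aligned}$$
For large $p$ the last term is summable, so $y_n^p$ converges almost surely. As $|t|\le C|x_n|$, the gates are bounded. ∎

### A.6 Proof of Lemma A.7

**Construction.** Put $k=2p+1$ and $P=\sum_jt_j^2u(\vartheta_j)$. Then $f=|t|^2-P$, and
$$g=F(f)+\tfrac12f+\tfrac12P,\qquad\nabla g=\big(\tfrac12+F'(f)\big)\nabla|t|^2+|F'(f)|\nabla P. \tag{21}$$
For a small $\eta>0$, let
$$\mathcal U=\big\{\big||t|^2-1\big|<\eta,\ |\vartheta_j|<\eta\text{ for all }j\big\}.$$
On $\bar{\mathcal U}$ we have $P\ge0$ and $|\nabla g|\le C\eta$. Also $g\ge g^\circ:=F(1)+1/2$ there, with equality exactly when $f=1$ and $P=0$. A single unit at $\vartheta=\pi$ produces $f=1$ with $t^2=1/(1+2^k)$, so $g^\circ\ge g^*+1/3$.

Every critical point in $\bar{\mathcal U}$ has $g=g^\circ$. Indeed, the equations in the $\vartheta_j$ force $P=0$, and then $t\cdot\nabla_tg=0$ forces $f=1$.

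Define
$$\nu_j=t_j^2/|t|^2,\qquad Q_j=\vartheta_j^2-2p\nu_j,\qquad\Psi=(g-g^\circ-\delta')_+^3+\sum_j(Q_j)_+^p.$$
A point of $\bar{\mathcal U}$ with $g=g^\circ$ and all $Q_j\le0$ has $|t|=1$ and all $\vartheta_j=0$, so it is interior. Hence $\Psi>0$ on $\partial\mathcal U$ if $\delta'>0$ is small. Also $\Psi=0$ near the point with all $t_j=m^{-1/2}$ and $\vartheta_j=0$. Interpolate between $\Psi$ and 1 just outside $\bar{\mathcal U}$. The resulting function has a bounded Lipschitz Hessian and is bounded below by a positive constant outside $\mathcal U$.

**Drift.** Drop the index $n$. The increment of $z$ is $-h\nabla g(\theta)-\sqrt{2hT}\zeta$, and $h\le CT$. By Taylor's formula, the left side of (6) is at most $h\,\mathcal M\Psi+O(hT^2)$, where
$$\mathcal M\Psi=-\nabla\Psi(z)\cdot\nabla g(\theta)+T\Delta\Psi(z)+C\eta^2T|\nabla^2\Psi(z)|.$$
We bound this for each summand of $\Psi$.

Let $y=(g-g^\circ-\delta')_+$. The gradient of $g$ is bounded away from zero on $\bar{\mathcal U}\cap\{y>0\}$. Hence $\mathcal M(y^3)\le-cy^2+CTy\le CT^2$.

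Now fix $j$, drop this index from $Q$, $\nu$ and $\vartheta$, and suppose $Q(z)>0$. Then $\nu\le\vartheta^2$ and $Q\le\vartheta^2$. The constants in the rest of the proof do not depend on $\eta$. We have
$$\nabla\nu\cdot\nabla|t|^2=0,\qquad\nabla\nu\cdot\nabla P=4\nu\big(u(\vartheta)-P/|t|^2\big)\le4\nu u(\vartheta).$$
Moreover $\vartheta u'(\vartheta)/u(\vartheta)\to4p+2$ as $\vartheta\to0$. For small $\eta$, (21) therefore gives, at $z$,
$$\nabla Q\cdot\nabla g\ge|F'(f)|\,\nu\big(2|t|^2\vartheta u'(\vartheta)-8p\,u(\vartheta)\big)\ge c\nu\vartheta^{2k}.$$

We have $|\nabla_tQ|\le C|t_j|$, and $\partial_{\vartheta_j}g$ contains the factor $t_j^2$. Since $|\theta-z|\le CT\Lambda$,
$$\big|\nabla Q(z)\cdot(\nabla g(\theta)-\nabla g(z))\big|\le CT\Lambda(|t_j|+T\Lambda)=o(T+\nu\vartheta^{2k}).$$
The last step is clear if $|t_j|\le\Lambda^{-2}$. Otherwise, use $\nu\vartheta^{2k}\ge c|t_j|^{2k+2}\ge c\Lambda^{-4k-4}$.

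Finally,
$$\Delta Q=2-4p+O(\eta),\qquad|\nabla Q|^2\le4\vartheta^2+C\nu,\qquad|\nabla^2(Q^p)|\le CQ^{p-2}\vartheta^2.$$
As $(2-4p)Q+4(p-1)\vartheta^2\le-2\vartheta^2+C\nu$, we obtain, for small $\eta$ and $T$,
$$\mathcal M(Q^p)\le pQ^{p-2}\big[-cQ\nu\vartheta^{2k}+T(C\nu-\vartheta^2)\big]\le p\nu Q^{p-2}\big[CT-cQ^{2p+2}\big].$$
The right side is at most $CT^{1+(p-2)/(2p+2)}$, which proves (6). ∎

## B Proofs of Theorems 3.1–3.3

### B.1 Proof of Theorem 3.1

Fix $\delta>0$ and $\bar g>g^*+2\delta$. By Assumption 3.3 and (4), conditions 1–3 of Lemma A.5 hold for all large $n$. For condition 2, note that the relative changes are $O(1/n)$, while $\epsilon_nT_n^{3/2}\ge c/n$.

Call the passage through the band in Lemma A.5 the *stage started at $n$*. The probability that a stage can be started at $n$ and fails is at most $e^{-c\log^2n}$. By Borel–Cantelli, almost surely only finitely many stages fail. Also $|\zeta_n|=O(\sqrt{\log n})$ almost surely.

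Work on the event $\sup_ng(\theta_n)\le\bar g$. By (5), $|v_{n-1}|=O(s_n\sqrt{\log n})$, so $|v_{n-1}|\le s_n\Lambda_n$ for large $n$. Thus a successful stage starts at every large $n$ with $g(\theta_n)\ge g^*+\delta$.

Starting from such an $n$, run stages one after another until the loss is below $g^*+\delta$. Up to time $2n$, a stage started at level $a$ lowers the level by at least
$$c\max\{\operatorname{dist}(a,\mathcal C),T_n\}.$$
The levels at which this maximum lies in $(2^{-i-1},2^{-i}]$ form a bounded number of intervals of length $O(2^{-i})$. So only a bounded number of stages start there, and there are $O(\log n)$ stages in all. By (4), together they take $O(n^{1-\beta\kappa/2}\log n)<n$ steps. The loss therefore falls below $g^*+\delta$ before time $2n$.

The increments of $g(\theta_n)$ tend to zero, so any later return to $[g^*+\delta,\bar g]$ occurs at a level of at most $g^*+2\delta$. The stages that follow start at decreasing levels, and none rises more than $\delta/4$ above its start. Hence $\limsup g(\theta_n)\le g^*+3\delta$.

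Let $\delta\to0$ and $\bar g\to\infty$ along sequences. Without shared parameters we also have $g\ge g^*$. The last assertion is Lemma A.6. ∎

### B.2 Proof of Theorem 3.2

Take the model of Lemma A.7, with $p$ so large that
$$\gamma+\beta\Big(\frac32-\frac3{2p+2}\Big)>1.$$
The right side of (6) is then summable. For $n_0\ge3$, the pair $(\theta_{n_0},v_{n_0-1})$ has a positive density. So with positive probability, $z_{n_0}\in\mathcal U$, $\Psi(z_{n_0})=0$ and $|v_{n_0-1}|\le s_{n_0}\Lambda_{n_0}$.

Condition on this event, and stop at the first $n$ with $z_n\notin\mathcal U$ or $|v_{n-1}|>s_n\Lambda_n$. By optional stopping in (6), and by (5), the probability of ever stopping is at most
$$C\sum_{n\ge n_0}\Big(\epsilon_nT_n^{\frac32-\frac3{2p+2}}+e^{-c\Lambda_n^2}\Big).$$
This is less than $1/2$ for large $n_0$. If we never stop, then $g(z_n)\ge g^*+1/3$ for all $n\ge n_0$, and $\theta_n-z_n\to0$. ∎

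### B.3 Proof of Theorem 3.3

Here $T$ is a constant multiple of $\epsilon$.

For part 1, apply Lemma A.5 with $\delta/3$ in place of $\delta$, and with $\bar g>\max\{g(\theta_1),g^*+\delta\}$. Outside an event of probability $C\epsilon^{-B}e^{-c\Lambda^2}\le\epsilon^B$, no stage started by time $\epsilon^{-B}$ fails, and $|\zeta_n|\le c\Lambda$ up to that time. On this event, induction using (5) shows that $g(\theta_n)\le\bar g+\delta$ and $|v_{n-1}|\le s\Lambda$ throughout.

As in Section B.1, the loss falls below $g^*+\delta/3$ within $O(\epsilon^{-5/2+\kappa/2}\log(1/\epsilon))$ steps, and then stays below $g^*+\delta$. Take $\kappa'=\kappa/3$.

For part 2, use Lemma A.7 with $3/(2p+2)<\kappa'$, and start at a point of $\mathcal U$ where $\Psi=0$. The stopping time of Section B.2 occurs within $\epsilon^{-5/2+\kappa'}$ steps with probability at most $C\epsilon^{\kappa'-3/(2p+2)}+o(1)$, which tends to zero. Before that time, $g(\theta_n)\ge g^*+1/3-Cs\Lambda\ge g^*+1/4$. ∎
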